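\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{A Classification of the Symmetries That Make Nonlinear Models\\ Extrapolate to Unseen Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extrapolation guarantees for nonlinear models usually restrict the functional form of the model. Many architectures impose only a symmetry and are otherwise universal. We determine how much extrapolation each symmetry provides. The input consists of $n$ Gaussian features in $\R^d$. Their marginals are the same at training and test time, while their correlations change arbitrarily subject to the covariance having spectrum in $[\lambda,\Lambda]$. For a compact group $G$ that permutes and rotates the features, let $r(G)$ be the number of orbits of the group generated by the $3$-cycles that $G$ induces on the features. For fixed $d$ and $\alpha<\lambda/\Lambda$, we prove that \emph{arbitrary} $G$-invariant models that disagree with probability $\epsilon$ on the source disagree with probability at most $e^{O(r(G))}\epsilon^\alpha$ on the target, and that a factor $e^{\Omega(r(G))}$ is necessary for \emph{every} $G$. Thus set models of any size extrapolate uniformly in $n$, whereas the symmetries of signals, tables and graphs leave the factor exponential in $n$. For permutation groups the threshold $\lambda/\Lambda$ is optimal, and we also determine the dependence on $d$: the benefit of symmetry disappears at $d\asymp\log n$.
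\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a model trained on a source distribution $P$ can be trusted on a target distribution $Q$ depends on the function class. Dong and Ma~\cite{dongma} gave one of the first positive results for a nonlinear class without a bounded density ratio. They let the correlations between features change while each feature keeps its marginal law, and showed that additive models $\sum_i f_i(x_i)$ extrapolate when the covariance is well-conditioned. They asked whether richer classes extrapolate, and whether there is a counterpart for classification.

Practical architectures are seldom additive, but they are often symmetric. Convolutional networks are built around translations, graph networks around relabelings of vertices, and set networks around reorderings of their inputs. Subject to the symmetry, such architectures can be universal approximators~\cite{zaheer,maron}. A guarantee for all widths and depths must then come from the symmetry alone. We therefore ask:
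\begin{center}\textit{For which groups $G$ must two $G$-invariant models that agree on $P$ also agree on $Q$,\\ and how accurate does the agreement on $P$ have to be?}\end{center}

We answer this question for every compact group that permutes and rotates the features, under Gaussian correlation shifts. The answer is a single integer. Join two features if $G$ induces a $3$-cycle that moves both. Call the connected components \emph{pools}, and let $r(G)$ be their number. For features of fixed dimension, all $G$-invariant functions $f,f'$ satisfy
\begin{align}\label{eq:intro}
Q(f\ne f')\le e^{O(r(G))}\,P(f\ne f')^{\alpha},
\end{align}
where $\alpha>0$ depends only on the conditioning. Conversely, for every $G$, a correlation shift of any fixed size can take the disagreement of two invariant classifiers from $e^{-\Omega(r(G))}$ to $1-e^{-\Omega(r(G))}$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). Nothing is assumed about the size or smoothness of the models, and $P,Q$ can be at total variation distance $1-e^{-\Omega(n)}$. Table~\ref{tab:examples} gives examples.

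\begin{table}[htp]
\centering
\begin{tabular}{lll}
\toprule
Input & Symmetry $G$ & $r(G)$\\
\midrule
Set & $S_n$ & $1$\\
Point cloud with $k$ species & $O(3)\times S_{n_1}\times\dots\times S_{n_k}$ & $k$\\
Set of $b$ sets, each of size $a$ & $S_a\wr S_b$ & $b$\\
Periodic signal & $\mathbb{Z}_n$ & $n$\\
Table with $a$ rows and $b$ columns & $S_a\times S_b$ & $n=ab$\\
Edge features of a graph on $v$ vertices & $S_v$ & $n=\binom v2$\\
Vectors with independent frames & $O(d)^n$ & $n$\\
Unstructured & trivial & $n$\\
\bottomrule
\end{tabular}
\caption{Numbers of pools, for $n,n_j,a,b,v\ge4$. Extrapolation requires source error $e^{-\Theta(r(G))}$.}
\label{tab:examples}
\end{table}

Two more familiar measures of symmetry give the wrong answer. One is the order of the group. For large $n$, the group $S_2\wr S_{n/2}$ is bigger than $(S_{\sqrt n})^{\sqrt n}$, yet it has $n$ pools instead of $\sqrt n$. The other is the amount of weight sharing. The affine group of $\mathbb{F}_2^k$, $k\ge3$, has the same equivariant linear layers as $S_n$ with $n=2^k$, yet it has $n$ pools instead of one.

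To prove Eq.~\eqref{eq:intro}, we show that samples from $P$ and $Q$ can be coupled so that, after rearranging each pool, their \emph{total} squared distance is $O(r(G))$. Gaussian concentration turns this into an inequality at all error levels. The converse must handle groups of which we know only that they have few $3$-cycles. We prove a structure lemma showing that every such group leaves enough arrangement of the features intact for an invariant classifier to detect a planted correlation.

\section{Problem Setup}\label{sec:setup}

The input is $x=(x_1,\dots,x_n)$, where $n\ge2$ and $x_i\in\R^d$. Fix $0<\lambda<1<\Lambda$. Let $\calP(\lambda,\Lambda)$ be the family of laws $\calN(0,\Sigma)$ in which every $x_i$ has law $\gamma\triangleq\calN(0,I_d)$ and $\lambda I\preceq\Sigma\preceq\Lambda I$. Both $P$ and $Q$ belong to this family.

A \emph{symmetry group} is a closed subgroup $G$ of $O(d)\wr S_n$. Its elements act by $(gx)_{\pi(i)}=U_ix_i$, with $\pi\in S_n$ and $U_i\in O(d)$. These are the orthogonal maps that send features to features. Let $\bar G\le S_n$ be the group of permutations $\pi$ that occur. If always $U_i=I$, we call $G=\bar G$ a \emph{permutation group}. The \emph{pools} $\Omega_1,\dots,\Omega_{r(G)}$ are the orbits, singletons included, of the subgroup generated by the $3$-cycles in $\bar G$. This subgroup is normal and equals $\prod_j\Alt(\Omega_j)$.

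The model class $\calF_G$ consists of \emph{all} measurable $G$-invariant functions. For $\alpha>0$, its \emph{extrapolation cost} is
\begin{align}
\kappa_\alpha(G)\triangleq\sup_{P,Q\in\calP(\lambda,\Lambda)}\ \sup_{f,f'\in\calF_G}\ \log\frac{Q(f\ne f')}{P(f\ne f')^\alpha},
\end{align}
where pairs that agree almost everywhere are omitted. The sets $\{f\neq f'\}$ are exactly the $G$-invariant events, and $\kappa_\alpha(G)\ge0$. The cost also controls other losses.

\begin{proposition}\label{prop:losses}
Let $\alpha\le1$, $\kappa=\kappa_\alpha(G)$ and $P,Q\in\calP(\lambda,\Lambda)$. Every $G$-invariant loss $\ell(x)\in[0,1]$ satisfies $\E_Q\ell\le e^\kappa(\E_P\ell)^\alpha$. For $f,f'\in\calF_G$ and $q>2/\alpha$,
\[
\|f-f'\|_{L^2(Q)}^2\le\Big(1+\frac{2e^\kappa}{q\alpha-2}\Big)\|f-f'\|_{L^q(P)}^2.
\]
\end{proposition}
The proof is in Appendix~\ref{app:losses}. It applies also to models that are equivariant under an orthogonal action on the output, since $\|f(x)-f'(x)\|$ is then invariant.

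\paragraph{Relationship to the error ratio and the $\calH\Delta\calH$-distance.}
For classifiers, $e^{\kappa_1(G)}$ is the worst case of the restricted error ratio of~\cite{dongma}. It is infinite for permutation groups on many features (Proposition~\ref{prop:exponent}), so we allow $\alpha<1$, as in the transfer exponent of~\cite{hk}. Unlike a bound on the $\calH\Delta\calH$-distance~\cite{bendavid}, a bound on $\kappa_\alpha$ forces the target error to zero together with the source error.

\paragraph{Additional notations.}
We write $[n]=\{1,\dots,n\}$, $\gamma^n$ for the law of $n$ independent features, and $W_2$ for the Euclidean Wasserstein distance. For a finite group $H$, $P^H$ is the law of $hx$ with $x\sim P$ and an independent uniform $h\in H$. For a group $\Gamma$ acting on $[n]$, $\Gamma_B$ is the setwise stabilizer of $B$, and $\Gamma^O$ is the permutation group induced on an invariant set $O$. The alternating group on $t$ points is $A_t$. Positive constants $c,C$ may change from line to line.

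\section{Main Results}\label{sec:results}

Section~\ref{sec:fixed} determines the cost of every symmetry group when $d$ is fixed. Section~\ref{sec:high} lets $d$ grow.

\subsection{Features of Fixed Dimension}\label{sec:fixed}

\begin{theorem}\label{thm:main}
Let $0<\alpha<\lambda/\Lambda$. There are $c=c(\lambda,\Lambda,\alpha)$ and $C=C(d,\lambda,\Lambda,\alpha)$ such that, for every $n\geq 2$ and every symmetry group $G$,
\[
c\,r(G)-1\le\kappa_\alpha(G)\le C\,r(G).
\]
\end{theorem}

A family of symmetries therefore gives extrapolation uniformly in $n$ if and only if its number of pools is bounded. Compared with~\cite{dongma}, we require the target as well as the source to be well-conditioned. In return, the models may have interactions of every order, and classification is covered.

The theorem also governs sample complexity. Take any class of invariant classifiers that contains the true labeling and has VC dimension $V$. By the usual realizable bound, $\tilde O\big(V(e^{Cr(G)}/\epsilon)^{1/\alpha}\big)$ source samples give error $\epsilon$ on all targets simultaneously. Conversely, for the event $A$ of Theorem~\ref{thm:lower}, it takes $e^{\Omega(r(G))}$ source samples to distinguish the labelings $0$ and $\mathbf 1_A$, which disagree on almost all of the target. The overhead is thus polynomial in $n$ exactly when $r(G)=O(\log n)$.

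The upper bound rests on the following coupling.

\begin{theorem}\label{thm:coupling}
Let $\Omega_1,\dots,\Omega_r$ partition $[n]$, and let $H=\prod_j\Alt(\Omega_j)$. There is $C=C(\lambda,\Lambda)$ such that every $P\in\calP(\lambda,\Lambda)$ satisfies
\[
W_2^2(P^H,\gamma^n)\le\sum_{j=1}^r\min\{2d|\Omega_j|,\,e^{Cd}\}.
\]
\end{theorem}

\paragraph{Proof sketch of Theorems~\ref{thm:main} and~\ref{thm:coupling}.}
Write $x=\sqrt{1-\lambda}\,w+\sqrt\lambda\,z$ with independent standard noise $z$. Given $w$, the features are independent, and the density of a shuffled pool is a permanent. Following Han and Niles-Weed~\cite{hnw}, we bound its second moment through the empirical mean and second moment of the conditional densities. Both are \emph{additive} functions of $w$. An inequality for additive models of the kind proved in~\cite{dongma} controls them with probability $1/2$. Talagrand's transport inequality and concentration in $w$ then give Theorem~\ref{thm:coupling}.

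Next, let $A$ be an invariant event and $u(y)=\Pr(y+\sigma z\in A)$, where $\sigma^2<\lambda$. The function $\psi=\sqrt{2\log(1/u)}$ is invariant and $1/\sigma$-Lipschitz, however irregular $A$ is. By the coupling, its means under the source and the target with this noise removed differ by $O(\sqrt r)$. Concentration relates these means to $P(A)$ and $Q(A)$, which gives Eq.~\eqref{eq:intro} for permutation groups.

If $G$ also rotates features, a $3$-cycle of $\bar G$ may come with rotations of all other features. Jordan's theorem and a commutator remove these rotations inside every large pool (Lemma~\ref{lem:straighten}). The complete proofs are in Appendices~\ref{app:coupling} and~\ref{app:upper}. The lower bound is the subject of Section~\ref{sec:lower}.

\subsection{High-dimensional Features}\label{sec:high}

For $a>0$, let $R_a(G)\triangleq\sum_j\min\{d|\Omega_j|,e^{ad}\}$, where the sum is over the pools of $G$.

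\begin{theorem}\label{thm:high}
Let $0<\alpha<\lambda/\Lambda$. There are $c,C$, depending only on $\lambda,\Lambda,\alpha$, such that for all $n\geq 2$, all $d$ and every permutation group $G$,
\[
c\,R_c(G)-1\le\kappa_\alpha(G)\le C\,R_C(G).
\]
\end{theorem}

A pool helps only if its size is exponential in $d$. For example, $\kappa_\alpha(S_n)\le n^{o(1)}$ when $d=o(\log n)$. Once $d\ge C\log n$, every permutation group has cost $\Theta(nd)$, the same order as the trivial group. This theorem is proved together with Theorem~\ref{thm:main}.

\paragraph{Remarks.}
For permutation groups, the upper bounds remain true if the model sees $\phi(x_i)$ in place of $x_i$, for any measurable $\phi$. They therefore cover Gaussian copulas and discrete features obtained by quantization. The lower bounds use the classification of finite simple groups, through (G3) and (G4) in Appendix~\ref{app:helper}.

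\section{Lower Bounds}\label{sec:lower}

The lower bounds hold even for an independent source and a target with weak correlations in disjoint pairs.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $c=c(\delta)$ with the following property. For every symmetry group $G$, there are $Q\in\calP(1-\delta,1+\delta)$ and a $G$-invariant event $A$ such that
\[
\gamma^n(A)+Q(A^c)\le e^{-c\,r(G)}.
\]
If $G$ is a permutation group, the right side can be replaced by $e^{-cR_c(G)}$.
\end{theorem}

The main step concerns finite groups. A \emph{system} for $\Gamma\le S_n$ is a family of disjoint subsets of $[n]$, called \emph{cells}, that have size at least $2$ and are permuted by $\Gamma$. A matching on a cell $B$ is \emph{large} if it covers at least $2|B|/3$ points. Every cell has one. The cell is \emph{$(\epsilon,M)$-rigid} if $|B|\le M$, or if some large matching on $B$ has at most $e^{\epsilon|B|}$ images under $\Gamma_B$.

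\begin{lemma}\label{lem:structure}
For every $\epsilon>0$ there is $M$ such that the following holds. Every $\Gamma\le S_n$ has a system $\calB_1$ of $(\epsilon,M)$-rigid cells and a system $\calB_2$ for which the number $u$ of points moved by no $3$-cycle of $\Gamma$ satisfies
\[
u\le5\Big(1+\sum_{B\in\calB_1}|B|\Big)+8|\calB_2|.
\]
\end{lemma}

We correlate the features along a large matching in each cell of a system. Every cell contributes a constant to the exponent in Theorem~\ref{thm:lower}, and a rigid cell contributes in proportion to its size. The nonsingleton pools form one system, and Lemma~\ref{lem:structure} accounts for the singletons. See Appendices~\ref{app:structure} and~\ref{app:lower}.

Finally, the threshold for $\alpha$ is optimal. It is attained by a linear classifier (Appendix~\ref{app:exponent}), so allowing all invariant models loses nothing in the worst-case exponent.

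\begin{proposition}\label{prop:exponent}
If $n\ge n_0(\lambda,\Lambda)$ and $\alpha>\lambda/\Lambda$, then $\kappa_\alpha(G)=\infty$ for every permutation group $G$.
\end{proposition}

\section{Related Works}\label{sec:related}

The closest work in its question is~\cite{dongma}, from which we take the distribution shift. Later guarantees beyond bounded density ratios cover low-degree polynomials~\cite{kzz}, bilinear models~\cite{sgz}, additive decoders~\cite{lachapelle} and sparse hypotheses~\cite{aaronson}. Each restricts the functional form. The value of invariance for in-distribution kernel regression is quantified in~\cite{tj}, where it is governed by the size or dimension of the group.

The closest work in technique is~\cite{hnw}. It bounds the $\chi^2$-divergence between a shuffled product measure and an i.i.d.\ law, and Lemma~\ref{lem:permanent} adapts its permanent bound. Related comparisons are known for shuffled pairs~\cite{baihsing}, for occupation measures of regular Markov chains~\cite{bgp}, and for symmetric statistics of noisy vectors with small low-degree advantage~\cite{hsieh}. These works show in different settings that shuffling hides dependence. We determine how much dependence \emph{each} group hides, with a matching converse and at all error levels. A classification of permutation groups in a similar spirit, for quantum speedups and primitive groups, appears in~\cite{quantum}.

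\section{Conclusions}\label{sec:conclusions}

Under Gaussian correlation shift, the cost of extrapolating with an arbitrary invariant model is proportional to the number of pools of its symmetry group. Beyond the rearrangement of features within large pools, no symmetry that respects the features reduces this cost by more than a factor depending on $d$, the conditioning and $\alpha$. Uniform guarantees for convolutional or graph networks must therefore use more than their symmetry.

We leave two questions open.
\begin{enumerate}
\item What is the cost of a closed subgroup of $O(nd)$ that mixes different features?
\item Does the same formula hold beyond Gaussian copulas, for example for sources and targets that satisfy a log-Sobolev inequality and contain independent noise?
\end{enumerate}

\appendix

\section{Missing Proofs}

The published results that we use are stated as (P1), (P2) and (G1)--(G5) in Appendix~\ref{app:helper}.

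\subsection{Proof of Proposition~\ref{prop:losses}}\label{app:losses}
\begin{proof}
Level sets of $\ell$ are invariant. Hence $\E_Q\ell\le e^\kappa\int_0^1P(\ell>t)^\alpha\dd t\le e^\kappa(\E_P\ell)^\alpha$ by concavity. For the second claim, normalize $\|f-f'\|_{L^q(P)}=1$. Markov's inequality gives $Q(|f-f'|>t)\le e^\kappa t^{-q\alpha}$, so $\E_Q(f-f')^2\le1+2e^\kappa\int_1^\infty t^{1-q\alpha}\dd t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coupling}}\label{app:coupling}
\begin{proof}
Decreasing $\lambda$ enlarges $\calP(\lambda,\Lambda)$, so assume $\lambda\le1/2$. Put $\rho^2=1-\lambda$ and write $x=\rho w+\sqrt\lambda z$, with $z\sim\gamma^n$ independent of the Gaussian vector $w$. The covariance $(\Sigma-\lambda I)/\rho^2$ of $w$ has identity diagonal blocks and norm at most $2\Lambda$.

Let $\nu_{j,w}$ be the conditional law, given $w$, of $x_{\Omega_j}$ after a uniform even permutation. Then $P^H=\E_w\bigotimes_j\nu_{j,w}$. Since $W_2^2$ is convex and is subadditive over products,
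\[
W_2^2(P^H,\gamma^n)\le\sum_j\E_w W_2^2(\nu_{j,w},\gamma^{|\Omega_j|}).
\]
Fix $j$, identify $\Omega_j$ with $[m]$, and put $D(w)=W_2(\nu_{j,w},\gamma^m)$. The independent coupling gives $\E D^2\le2dm$. It remains to prove $\E D^2\le e^{Cd}$.

\paragraph{Step 1: the conditional densities.}
Let $p_i$ be the density of $\calN(\rho w_i,\lambda I_d)$ with respect to $\gamma$, and let $v_i=p_i-1\in L^2(\gamma)$. Then $\E v_i=0$ and $v_i\perp1$. Gaussian integration gives
\[
a_i\triangleq\|p_i\|^2=(1-\rho^4)^{-d/2}\exp\Big(\frac{\rho^2\|w_i\|^2}{1+\rho^2}\Big),\qquad\E a_i=\lambda^{-d}.
\]
For $q=1+\lambda/4$, we have $1-2q\rho^2/(1+\rho^2)\ge\lambda/4$. Also $1-\rho^4\ge\lambda$. Thus $\E a_i^q\le\lambda^{-d}(4/\lambda)^{d/2}\le\lambda^{-3d}$.

Put $\bar v=\frac1m\sum_iv_i$ and $V=\frac1m\sum_iv_i\otimes v_i$. For $\varphi\perp1$, the inner product $\langle v_i,\varphi\rangle$ is the Ornstein--Uhlenbeck average $T_\rho\varphi(w_i)$. As $T_\rho$ multiplies Hermite polynomials of degree $k$ by $\rho^k$, we get $\|\E V\|\le\rho^2=1-\lambda$.

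\paragraph{Step 2: a bound with probability $1/2$.}
Split $V$ according to whether $a_i\le b$, and apply Lemma~\ref{lem:additive} to the bounded part in Hilbert--Schmidt norm. This gives
\[
\E\|V-\E V\|\le b\sqrt{2\Lambda/m}+2\lambda^{-3d}b^{-\lambda/4}.
\]
Choose $b=(32\lambda^{-3d-1})^{4/\lambda}$ and $m_1=512\Lambda b^2/\lambda^2$. If $m<m_1$, then $\E D^2\le2dm_1\le e^{Cd}$ and we are done. Otherwise both terms above are at most $\lambda/16$, so $\|V\|\le1-\lambda/2$ with probability at least $3/4$.

Lemma~\ref{lem:additive} also gives $\E[\Tr V+m\|\bar v\|^2]\le3\Lambda\lambda^{-d}$. This quantity is therefore at most $12\Lambda\lambda^{-d}$ with probability at least $3/4$. On both events, Lemma~\ref{lem:permanent} shows that the density $L$ of $x_{\Omega_j}$ after a uniform permutation in $S_m$, given $w$, satisfies $\log\|L\|^2\le1+48\Lambda\lambda^{-d-1}$. The density of $\nu_{j,w}$ is at most $2L$. By (P2),
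\[
\Pr(D\le t)\ge1/2,\qquad\text{where }t^2=100\Lambda\lambda^{-d-1}.
\]

\paragraph{Step 3: a bound in expectation.}
Using the same noise and permutation for two values of $w$ shows that $D$ is $1$-Lipschitz. By (P1), $\Var D\le2\Lambda$. Together with Step~2, this gives $\E D\le t+2\sqrt\Lambda$. Hence $\E D^2\le2t^2+10\Lambda\le e^{Cd}$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:high}}\label{app:upper}
\begin{proof}
Let $H$ be as in Theorem~\ref{thm:coupling}, and let $A$ be an $H$-invariant event of positive measure. Put $\sigma^2=(\lambda+\alpha\Lambda)/2$, so that $\alpha\Lambda<\sigma^2<\lambda$. Define $\tilde P=\calN(0,\Sigma_P-\sigma^2I)$, and define $\tilde Q$ likewise. After scaling by $(1-\sigma^2)^{-1/2}$, both belong to $\calP\big(\frac{\lambda-\sigma^2}{1-\sigma^2},\frac{\Lambda-\sigma^2}{1-\sigma^2}\big)$. Theorem~\ref{thm:coupling} and the triangle inequality give
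\[
W_2(\tilde P^H,\tilde Q^H)\le2\sqrt R,\qquad R\triangleq\sum_j\min\{2d|\Omega_j|,e^{Cd}\}\ge1.
\]
Let $\psi$ be the function of Lemma~\ref{lem:lipschitz}. It is $H$-invariant and $1/\sigma$-Lipschitz, so $|\E_{\tilde P}\psi-\E_{\tilde Q}\psi|\le2\sqrt R/\sigma$.

We have $P(A)=\E_{\tilde P}e^{-\psi^2/2}$. Jensen's inequality and (P1) imply
\[
\sqrt{2\log(1/P(A))}\le(\E_{\tilde P}\psi^2)^{1/2}\le\E_{\tilde P}\psi+\sqrt\Lambda/\sigma.
\]
For the target, use $-\psi^2/2\le t^2/2-t\psi$ and (P1), with covariance norm at most $\Lambda-\sigma^2$. For every $t$,
\[
Q(A)\le\exp\Big(-t\,\E_{\tilde Q}\psi+\frac{t^2\Lambda}{2\sigma^2}\Big).
\]
Optimizing $t$ gives $\E_{\tilde Q}\psi\le(\sqrt\Lambda/\sigma)\sqrt{2\log(1/Q(A))}$. Together these bounds yield
\[
\sqrt{2\log(1/P(A))}\le\frac{\sqrt\Lambda}\sigma\Big(\sqrt{2\log(1/Q(A))}+3\sqrt R\Big).
\]
Let $s=\alpha\Lambda/\sigma^2<1$. Squaring and using $(a+b)^2\le a^2/s+b^2/(1-s)$, we obtain
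\begin{align}\label{eq:upper}
\log\frac{Q(A)}{P(A)^\alpha}\le\frac{9s}{2(1-s)}R.
\end{align}

By (G1), a permutation group contains the product $H$ of the alternating groups on its pools. Thus Eq.~\eqref{eq:upper} proves the upper bound in Theorem~\ref{thm:high}. For a general $G$, Lemma~\ref{lem:straighten} provides such a subgroup $H$, with at most $C(d)r(G)$ parts, after an orthogonal change of basis in each feature. This change preserves $\calP(\lambda,\Lambda)$, so the upper bound in Theorem~\ref{thm:main} follows.

For the lower bounds, apply Theorem~\ref{thm:lower} with $\delta=\min\{1-\lambda,\Lambda-1\}$ and take $P=\gamma^n$. If $P(A)+Q(A^c)\le e^{-\beta}$, then $\kappa_\alpha(G)\ge\alpha\beta-\log2$. Indeed, $Q(A)\ge1/2$ when $\beta\ge\log2$, and otherwise the claim follows from $\kappa_\alpha(G)\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:structure}}\label{app:structure}
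\begin{proof}
We take $M$ sufficiently large in terms of $\epsilon$ and write ``rigid'' for $(\epsilon,M)$-rigid. Call an orbit $O$ of $\Gamma$ \emph{full} if it is partitioned by a system of cells $B$ of size greater than $M$, such that $N_O\triangleq\prod_B\Alt(B)$ is a minimal normal subgroup of $\Gamma^O$.

\paragraph{Step 1: every orbit of size at least $2$ is full or is partitioned by a system of rigid cells.}
Let $N$ be a minimal normal subgroup of $\Gamma^O$. It is a direct power of a simple group $T$, possibly abelian. Its orbits form a system whose cells have a common size $m\ge2$. If $m\le M$, they are rigid. Assume $m>M$, fix a cell $B$, and write $N^B=T_1\times\dots\times T_b$ with $T_i\cong T$.

\emph{Case 1: $|T|\le m^{2\sqrt m}$.}
A product of some of the $T_i$ is normal in $N^B$, so its orbits have equal size. If it is intransitive, adding a suitable factor at least doubles this size. Hence some product of at most $\log_2m$ factors is transitive. The centralizer of a transitive group is semiregular and so has order at most $m$. The product of the remaining factors lies in this centralizer, which gives $b\le2\log_2m$.

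By (G4), $N^B$ has $2b$ generators, so $|\mathrm{Aut}(N^B)|\le|T|^{2b^2}$. The group $(\Gamma_B)^B$ normalizes the transitive group $N^B$. Therefore
\[
|(\Gamma_B)^B|\le m|T|^{2b^2}=\exp\big(O(\sqrt m\log^3m)\big)\le e^{\epsilon m},
\]
and the cells are rigid.

\emph{Case 2: $|T|>m^{2\sqrt m}$.}
A faithful action of $T$ of least degree $t\le m$ is primitive. By (G3), $T\cong A_t$, and the lower bound on $|T|$ forces $t>2\sqrt m$. In particular $\binom t2>m$. By (G2), all orbits of $T_1$ on $B$ are natural orbits of size $t$. There are $m/t<t$ of them, so a second factor $T_2\cong A_t$ would preserve each one. It would also centralize the natural action of $A_t$ there, and so act trivially. Thus $b=1$, $t=m$ and $N^B=\Alt(B)$.

It follows that each cell is moved by exactly one simple factor of $N$. The group $\Gamma$ permutes these factors transitively, so each moves the same number $s$ of cells. If $s=1$, then $O$ is full.

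Suppose $s\ge2$. The supports of the simple factors form a system that partitions $O$. By (G2), each support $S$ can be identified with $[m]\times[s]$, with its factor $A_m$ acting on the first coordinate. The columns are the orbits of this factor. The rows are the classes of points that have the same stabilizer in it. Since $\Gamma_S$ normalizes the factor, it permutes the rows and permutes the columns. If $s\le m$, pair up the columns, leaving at most one, and match points that lie in the same row and in paired columns. If $s>m$, exchange the roles of rows and columns. This matching is large and has at most $(\min\{m,s\})!\le m^s\le e^{\epsilon ms}$ images. So the supports are rigid.

\paragraph{Step 2: full orbits with the same kernel.}
Distinct points of a full orbit $O$ have distinct stabilizers in $N_O$. Hence $N_O$ has trivial centralizer in $\Sym(O)$, and it is the only minimal normal subgroup of $\Gamma^O$. By (G2), taking stabilizers identifies $O$ with the set of subgroups obtained from $N_O$ by replacing one factor $A_m$ with a subgroup of index $m$. This identification is $\Gamma$-equivariant, and the latter set depends only on the kernel of the action of $\Gamma$ on $O$.

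Full orbits with the same kernel are therefore in equivariant bijection. If at least two full orbits share a kernel, group them into pairs and possibly one triple. The bijections partition their union into a system of cells of size $2$ or $3$, which are rigid.

Let $Y$ be the union of the full orbits that share their kernel with no other full orbit, and let $X=[n]\setminus Y$. Pair up the fixed points of $\Gamma$, leaving at most one. Together with the preceding constructions, this gives a system $\calB_1$ of rigid cells that covers all but at most one point of $X$. Let $\calB_2$ consist of the cells of the orbits in $Y$, and put $k=|\calB_2|$.

\paragraph{Step 3: most points of $Y$ are moved by $3$-cycles.}
Let $K$ consist of the elements of $\Gamma$ that fix $X$ pointwise and act on every cell of $\calB_2$ as an even permutation of that cell. Then $K$ is normal in $\Gamma$, and its index divides $|X|!\,k!\,2^k$. Choose a chief series $1=\Gamma_0<\Gamma_1<\dots<\Gamma_\ell=\Gamma$ that passes through $K$.

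For an orbit $O\subseteq Y$, let $\Gamma_i$ be the first term that acts nontrivially on $O$. The chief factor $\Gamma_i/\Gamma_{i-1}$ maps isomorphically onto a minimal normal subgroup of $\Gamma^O$, which must be $N_O$. Since $N_O$ has trivial centralizer, the kernel of $\Gamma$ on $O$ equals the centralizer in $\Gamma$ of this chief factor. Different orbits in $Y$ have different kernels, so they have different indices $i$.

Let $Y_1$ be the union of the orbits in $Y$ on which $K$ acts nontrivially, and let $Y_0=Y\setminus Y_1$. Their chief factors lie below and above $K$, respectively. Thus
\[
\prod_{O\subseteq Y_1}|N_O|\ \text{ divides }\ |K|,\qquad\prod_{O\subseteq Y_0}|N_O|\ \text{ divides }\ |X|!\,k!\,2^k.
\]
By definition $K\le\prod_{O\subseteq Y_1}N_O$, so these two groups are equal. Every point of $Y_1$ is therefore moved by a $3$-cycle of $\Gamma$.

Now compare powers of $2$ in the second divisibility. The exponent of $2$ in $|A_m|$ is at least $m/4$ for $m\ge6$, and its exponent in $j!$ is at most $j$. Hence $|Y_0|\le4(|X|+2k)$, and $u\le|X|+|Y_0|\le5|X|+8k$.
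\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants in this subsection depend only on $\delta$. Put $d_*=d$ if $G$ is a permutation group, and $d_*=1$ otherwise.

Consider a cell $B$ with $m$ points and a large matching $\mathsf M$, which has $p\ge m/3$ pairs. Let $Q_B$ be the centered Gaussian law on $(\R^d)^B$ with standard marginals, cross-covariance $\delta I_d$ on the pairs of $\mathsf M$, and no other correlations. Let $L_B$ be the average of $\mathrm dQ_B/\mathrm d\gamma^m$ over the compact group $G_B$. Every $G_B$-invariant function has the same law under $Q_B$ and $L_B\gamma^m$. Define
\[
\beta(B)=-\log\int\sqrt{L_B}\dd\gamma^m.
\]
By Cauchy--Schwarz, every $G_B$-invariant event $E$ satisfies
\begin{align}\label{eq:test}
e^{-\beta(B)}\le\sqrt{\gamma^m(E)}+\sqrt{Q_B(E^c)}.
\end{align}

\begin{lemma}\label{lem:cell}
There are $c_0,c\in(0,1)$ such that:
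\begin{enumerate}
\item[(a)] $\beta(B)\ge c$;
\item[(b)] if $\mathsf M$ has at most $e^{c_0d_*m}$ images under $\bar G_B$, then $\beta(B)\ge c\,d_*m$;
\item[(c)] if $G$ is a permutation group, then $\beta(B)\ge c\min\{dm,e^{cd}\}$.
\end{enumerate}
In particular, $\beta(B)\ge c^2d_*$ in all cases.
\end{lemma}

\begin{proof}
(a) The statistic $\xi=(2dm)^{-1/2}\sum_{i\in B}(\|x_i\|^2-d)$ is invariant. Its second moment is $1$ under $\gamma^m$ and $1+2p\delta^2/m$ under $Q_B$. Being a quadratic polynomial of a Gaussian vector, it has fourth moment bounded by an absolute constant under both laws. Hence
\[
\tfrac23\delta^2\le\int\xi^2(\sqrt{L_B}+1)(\sqrt{L_B}-1)\dd\gamma^m\le C\|\sqrt{L_B}-1\|=C\sqrt{2-2e^{-\beta(B)}}.
\]

(b) Let $\ell(x_i,x_j)$ be the density of one matched pair with respect to $\gamma^2$. If $G$ is not a permutation group, average $\ell$ over $O(d)\wr S_2$. Then $\int\sqrt\ell\dd\gamma^2\le e^{-c'd_*}$. For permutation groups this holds by independence of the $d$ coordinates, and otherwise by the argument in (a).

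The event $E_{\mathsf M}=\{\prod_{ij\in\mathsf M}\ell(x_i,x_j)>1\}$ satisfies $\gamma^m(E_{\mathsf M})+Q_B(E_{\mathsf M}^c)\le e^{-c'd_*p}$, since $\min\{1,y\}\le\sqrt y$. An element of $G_B$ maps $E_{\mathsf M}$ to the event of the image matching. Let $E$ be the union of these events. With $c_0=c'/6$, Eq.~\eqref{eq:test} gives $\beta(B)\ge c_0d_*m/2-\log2$. Part (a) absorbs the term $\log2$.

(c) If $m\le e^{c_0d}$, then $m!\le e^{c_0dm}$ and (b) applies. If $d$ is bounded, (a) applies. So assume that $m>e^{c_0d}$ and that $d$ is large.

Let $\theta=\frac2\pi\arcsin\delta$, the correlation of the signs of two $\delta$-correlated standard Gaussians. Take $D=\lfloor c_1d\rfloor<d$, with $c_1$ so small that $\max\{4^D,\theta^{-2D}\}\le e^{c_0d/4}\le m^{1/4}$. By the binomial theorem there is $k$ such that $F\triangleq\binom Dk$ satisfies
\[
F\theta^{2k}\ge(1+\theta^2)^D/(D+1).
\]
Let $\Phi\in\{\pm1\}^{m\times F}$ have in its $i$-th row all products of $k$ of the signs of the first $D$ coordinates of $x_i$. Let $z\in\R^m$ list the last coordinates of the $x_i$. The vector $y=\Phi^\top z/\sqrt m$ is permutation invariant. Under both laws $z$ is independent of $\Phi$, so $y$ is centered Gaussian given $\Phi$.

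Under $\gamma^m$, the conditional covariance of $y$ is $\Phi^\top\Phi/m$, with trace $F$. Under $Q_B$ it is $\Phi^\top(I+\delta J)\Phi/m$, where $J$ is the adjacency matrix of $\mathsf M$. Its trace is $F(1+\delta\tau)$, where
\[
\tau=\frac2{mF}\sum_{ij\in\mathsf M}\langle\Phi_i,\Phi_j\rangle,\qquad\E_{Q_B}\tau=\frac{2p}m\theta^k\ge\frac23\theta^k.
\]
Under both laws, $\E\Phi^\top\Phi/m=I$ and the matched pairs and unmatched points are independent. Hoeffding's inequality shows that, outside an event of probability at most
\[
2F^2e^{-cm/F^2}+e^{-cm\theta^{2k}}\le e^{-\sqrt m},
\]
every entry of $\Phi^\top\Phi/m-I$ has absolute value at most $1/F$, and under $Q_B$ also $\tau\ge\theta^k/2$. The conditional covariances then have norm at most $4$.

Let $E=\{\|y\|^2>F(1+\delta\theta^k/4)\}$. Bernstein's inequality for weighted sums of $\chi^2$ variables bounds each of $\gamma^m(E)$ and $Q_B(E^c)$ by $e^{-\sqrt m}+2e^{-cF\theta^{2k}}$. Both $\sqrt m$ and $F\theta^{2k}$ are exponentially large in $d$, so Eq.~\eqref{eq:test} gives $\beta(B)\ge e^{cd}$.
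\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\calB$ be a system for $\bar G$. In each orbit of cells, choose a representative $B$ and a large matching on it. Transport $Q_B$ and $L_B$ to every other cell in that orbit by some element of $G$. The transported density does not depend on this element, because $L_B$ is $G_B$-invariant. Hence $L=\prod_{B\in\calB}L_B(x_B)$ is $G$-invariant.

Let $Q$ be the product of the laws $Q_B$ and of $\gamma$ on the remaining features. Its correlated features form disjoint pairs, each with cross-covariance $\delta$ times an orthogonal matrix. So $Q\in\calP(1-\delta,1+\delta)$. The variable $L$ has the same law under $Q$ and $L\gamma^n$. For $A=\{L>1\}$, it follows that
\begin{align}\label{eq:system}
\gamma^n(A)+Q(A^c)=\int\min\{1,L\}\dd\gamma^n\le\int\sqrt L\dd\gamma^n=\exp\Big(-\sum_{B\in\calB}\beta(B)\Big).
\end{align}

Apply Lemma~\ref{lem:structure} to $\bar G$ with $\epsilon=c_0$. Here $u$ is the number of singleton pools. Every cell of $\calB_1$ has a matching with $\beta(B)\ge cd_*|B|$. This follows from Lemma~\ref{lem:cell}(b) if $|B|>M$, and from the last statement of that lemma if $|B|\le M$. The exponents in Eq.~\eqref{eq:system} for the systems $\calB_1$, $\calB_2$ and $\{[n]\}$ are thus at least
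\[
cd_*\sum_{B\in\calB_1}|B|,\qquad cd_*|\calB_2|,\qquad cd_*.
\]
By Lemma~\ref{lem:structure}, one of them is at least $cd_*u/18$.

The nonsingleton pools form a fourth system. Its exponent is at least $c(r(G)-u)$ by Lemma~\ref{lem:cell}(a). For a permutation group, it is at least $c\sum_{j:|\Omega_j|>1}\min\{d|\Omega_j|,e^{cd}\}$ by Lemma~\ref{lem:cell}(c), while the singleton pools contribute at most $du$ to $R_c(G)$. The best of the four systems proves both claims.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exponent}}\label{app:exponent}
\begin{proof}
Let $\Sigma_a=\big(I_n+\frac{a-1}{n-1}(\mathbf 1\mathbf 1^\top-I_n)\big)\otimes I_d$. Its eigenvalues are $a$ and $1-\frac{a-1}{n-1}$. For large $n$, both $P=\calN(0,\Sigma_\lambda)$ and $Q=\calN(0,\Sigma_\Lambda)$ belong to $\calP(\lambda,\Lambda)$. Let $A_t$ be the invariant event that the first coordinate of $n^{-1/2}\sum_ix_i$ exceeds $t$. Then
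\[
\log\frac{Q(A_t)}{P(A_t)^\alpha}=\Big(\frac\alpha\lambda-\frac1\Lambda+o(1)\Big)\frac{t^2}2\longrightarrow\infty\qquad(t\to\infty).\qedhere
\]
\end{proof}

\section{Additive Functions and Permanents}

The first lemma extends the upper bound on the Gaussian kernel in~\cite{dongma} to any number of blocks. It is also the linearization of the H\"older inequality of~\cite{cdp}.

\begin{lemma}\label{lem:additive}
Let $(w_1,\dots,w_m)\sim\calN(0,S)$, where each $w_i$ has law $\gamma$. For square-integrable, mean-zero functions $\varphi_i$ with values in a separable Hilbert space,
\[
\E\Big\|\sum_i\varphi_i(w_i)\Big\|^2\le\|S\|\sum_i\E\|\varphi_i(w_i)\|^2.
\]
\end{lemma}
\begin{proof}
Summing over coordinates reduces the claim to real-valued functions. Write $w_i=U_iz$ with $z$ standard Gaussian. Then $\Pi_i=U_i^\top U_i$ is a projection and $\sum_i\Pi_i\preceq\|S\|I$. Identify the Hermite polynomials of degree $k\ge1$ in $z$ with symmetric $k$-tensors. Conditional expectation given $w_i$ acts on them as $\Pi_i^{\otimes k}$~\cite[Chapter 4]{janson}, and $\Pi_i^{\otimes k}\preceq\Pi_i\otimes I^{\otimes(k-1)}$. Thus every mean-zero $F$ satisfies $\sum_i\|\E[F|w_i]\|^2\le\|S\|\|F\|^2$. For $F=\sum_i\varphi_i(w_i)$,
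\[
\|F\|^2=\sum_i\langle\E[F|w_i],\varphi_i\rangle\le\|S\|^{1/2}\|F\|\Big(\sum_i\|\varphi_i\|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

The next lemma follows the permanent method of~\cite{hnw}. Here the reference law need not be the average of the components.

\begin{lemma}\label{lem:permanent}
Let $p_i=1+v_i\in L^2(\gamma)$, $i\in[m]$, be probability densities, and let $L(x)=\frac1{m!}\sum_{\pi\in S_m}\prod_ip_{\pi(i)}(x_i)$. Put $\bar v=\frac1m\sum_iv_i$ and $V=\frac1m\sum_iv_i\otimes v_i$. If $\|V\|\le1-\eta$ with $\eta>0$, then
\[
\log\|L\|_{L^2(\gamma^m)}^2\le1+\frac2\eta\big(\Tr V+m\|\bar v\|^2\big).
\]
\end{lemma}
\begin{proof}
Expanding the square shows that $m!\|L\|^2$ is the permanent of the matrix $(1+\langle v_i,v_j\rangle)_{i,j}$. Let $\zeta_0$ be a standard complex Gaussian, and let $\zeta$ be an independent standard complex Gaussian vector in the complexified span of the $v_i$. Wick's formula and the AM--GM inequality give
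\[
m!\|L\|^2=\E\prod_i|\zeta_0+\langle v_i,\zeta\rangle|^2\le\E\big(|\zeta_0|^2+2|\zeta_0||\langle\bar v,\zeta\rangle|+\zeta^*V\zeta\big)^m.
\]
Put $e=\bar v/\|\bar v\|$, or $e=0$ if $\bar v=0$, and let $V'=V+\frac\eta2e\otimes e$. The middle term is at most $\frac2\eta\|\bar v\|^2|\zeta_0|^2+\frac\eta2|\langle e,\zeta\rangle|^2$. The expression in parentheses is therefore at most $(1+2\|\bar v\|^2/\eta)(|\zeta_0|^2+\zeta^*V'\zeta)$.

Since $|\zeta_0|^2$ is a standard exponential variable, $\E(|\zeta_0|^2+y)^m\le m!\exp(y)$ for $y\ge0$. Hence
\[
\|L\|^2\le\exp(2m\|\bar v\|^2/\eta)\,\E\exp(\zeta^*V'\zeta)=\exp(2m\|\bar v\|^2/\eta)\det(I-V')^{-1}.
\]
Finally, $\|V'\|\le1-\eta/2$ implies $-\log\det(I-V')\le\frac2\eta\Tr V'\le1+\frac2\eta\Tr V$.
\end{proof}

\section{Helper Lemmas}\label{app:helper}

We use the following known results.
\begin{enumerate}
\item[(P1)] If $y\sim\calN(0,S)$ and $\psi$ is $b$-Lipschitz, then $\Var\,\psi(y)\le b^2\|S\|$ and $\log\E e^{t(\psi-\E\psi)}\le t^2b^2\|S\|/2$ for all real $t$~\cite{ledoux}.
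\item[(P2)] If $\nu$ has density $L$ with respect to $\gamma^m$, then $W_2^2(\nu,\gamma^m)\le2\,\mathrm{KL}(\nu\|\gamma^m)\le2\log\|L\|_{L^2(\gamma^m)}^2$. The first inequality is Talagrand's~\cite{talagrand}, and the second is Jensen's.
\item[(G1)] A transitive group on $\Omega$ that is generated by $3$-cycles is $\Alt(\Omega)$~\cite{dm}.
\item[(G2)] For $t\ge9$, every proper subgroup of $A_t$ of index less than $\binom t2$ is a point stabilizer~\cite[Theorem 5.2A]{dm}.
\item[(G3)] A primitive subgroup of $S_t$ that does not contain $A_t$ has order less than $50\,t^{\sqrt t}$~\cite{maroti}.
\item[(G4)] Every finite simple group is generated by two elements~\cite{ag}.
\item[(G5)] Every compact Lie group has a finite subgroup that meets all its connected components~\cite[Chapter 6]{hm}. Every finite subgroup of $O(d)$ has an abelian normal subgroup of index at most a constant $J(d)$ (Jordan's theorem).
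\end{enumerate}

The next lemma is a form of Wang's Harnack inequality~\cite{wang}.

\begin{lemma}\label{lem:lipschitz}
Let $A$ have positive Lebesgue measure, and let $u(y)=\Pr(y+\sigma z\in A)$ with $z$ standard Gaussian. Then $\psi=\sqrt{2\log(1/u)}$ is $1/\sigma$-Lipschitz.
\end{lemma}
\begin{proof}
Let $b=\|y-y'\|/\sigma>0$. For $s\in(0,1)$, H\"older's inequality applied to the Gaussian density ratio gives $u(y)\le u(y')^{1-s}\exp\big(\frac{b^2}2(\frac1s-1)\big)$. Equivalently, $\psi(y)^2\ge(1-s)\psi(y')^2-b^2(1/s-1)$. If $b<\psi(y')$, take $s=b/\psi(y')$ to get $\psi(y)\ge\psi(y')-b$. Otherwise this bound is trivial.
\end{proof}

\begin{lemma}\label{lem:straighten}
For every symmetry group $G$, there are $U\in O(d)^n$ and a partition of $[n]$ into at most $C(d)\,r(G)$ sets $\Omega'_j$ such that $UGU^{-1}$ contains the permutation group $\prod_j\Alt(\Omega'_j)$.
\end{lemma}
\begin{proof}
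Choose $m_0\ge5$ with $m_0!/2>J(d)$. Then $A_{m_0}$ is not a continuous quotient of a closed subgroup of $O(d)$. Indeed, by (G5) it would be a quotient of a finite subgroup, and an abelian normal subgroup of index at most $J(d)$ would map trivially.

Split every pool of size less than $2m_0$ into singletons, and consider a remaining pool $\Omega$. View $G$ as acting on the disjoint union of the feature spaces $E_i=\{i\}\times\R^d$. Say that $g$ is \emph{supported on} $S$ if it fixes $E_i$ pointwise for all $i\notin S$.

\paragraph{Step 1: elements with small support.}
Let $S\subseteq\Omega$ have size $m_0$. By (G1), $\Alt(S)\le\bar G$, so its preimage in $G$ is a closed subgroup that maps onto $\Alt(S)$. Let $N$ be any closed subgroup of this preimage that still maps onto $\Alt(S)$, and let $i\notin S$. The kernel of the action of $N$ on $E_i$ maps onto a normal subgroup of $\Alt(S)$. This image is nontrivial by the choice of $m_0$, so it is all of $\Alt(S)$. Passing to this kernel for each $i\notin S$ in turn shows that every even permutation of $S$ is induced by an element supported on $S$.

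\paragraph{Step 2: elements supported on three features.}
We use Bochert's commutator argument. Given distinct $a,b,c\in\Omega$, choose $S\ni a,b$ and $S'\ni a,c$ of size $m_0$ in $\Omega$ with $S\cap S'=\{a\}$. Take $g$ supported on $S$ with $gE_a=E_b$, and $h$ supported on $S'$ with $hE_a=E_c$. Let $s$ be the involution that equals $g$ on $E_a$, equals $g^{-1}$ on $E_b$, and is the identity elsewhere.

Since $g$ and $s$ agree on $\bigcup_{i\in S'}E_i$, we have $ghg^{-1}=shs$. Therefore $G$ contains $ghg^{-1}h^{-1}=s\cdot hsh^{-1}$. The two involutions on the right exchange $E_b$ with $E_a$ and with $E_c$, respectively, and fix everything else. Their product has order $3$, cyclically permutes $E_a,E_b,E_c$, and is supported on $\{a,b,c\}$.

\paragraph{Step 3: a common basis.}
Fix $a\in\Omega$ and pair up the other points of $\Omega$, leaving at most one. Let $\Omega'$ consist of $a$ and the paired points. For each pair $\{b,c\}$, use the element from Step~2 and its square to carry an orthonormal basis of $E_a$ to $E_b$ and $E_c$. In these bases all the chosen elements are ordinary $3$-cycles. By (G1), they generate $\Alt(\Omega')$. Make the leftover point, if any, a singleton. Different pools involve different features, so the choices of bases are compatible. The resulting partition has at most $2m_0\,r(G)$ parts.
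\end{proof}

\end{document}
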